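# Games of unbounded length with bi-orthogonally invariant disorder

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that two classes of zero-sum games on bi-orthogonally invariant random matrices have deterministic limiting values, although the number of turns is unbounded. In the first, each player changes their own configuration by small steps forever and the payoff is averaged over time. Its value converges at all but countably many speed ratios. In the second, bounded spins are maximized, minimized, or integrated one at a time, in a prescribed order with a limiting profile. The payoff is a continuous function of bounded coordinate averages and inner products of linear measurements, and need not be convex. The singular values must have a compact limiting law and no outliers. The main tool shows that a function of a Gaussian matrix with bounded trace norm, uniformly continuous from the operator norm to the Frobenius norm, is approximately computed by boundedly many matrix–vector products.

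## 1 Introduction

A perceptron with pattern matrix $A$, weights $x$, and labels $y_r=\pm1$ can be scored by

$$H_N(x,y)=\frac1N\sum_r f\big(y_r(Ax)_r\big),\tag{1.1}$$

where $f$ is bounded and continuous. Suppose that an adversary flips the labels one at a time, while a learner responds with small changes of the weights. Play never stops, and the learner receives the time average of (1.1). We ask whether this game has a limiting value when $A$ is large and its law is invariant under left and right rotations. We ask the same of games in which opposing players assign $N$ spins one after another, and of their positive-temperature versions.

The problem with one player and one move is the computation of a free energy. Shinzato and Kabashima studied it for rotationally invariant patterns by the replica method [25]. The limit was established for the spherical perceptron in [22], which is our starting point, and for orthogonally invariant Ising spin glasses in [23]. The proof in [22] passes through a two-level integral whose inner partition function is raised to a power in $(0,1)$. For Gaussian vector spin glasses without convexity, Ho proved convergence of the free energy [15], and Boursier, Chen, Ho, Issa, and Mourrat identified the limit [7].

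Opposing players correspond to exponents of opposite signs. Varga treated two-move spin games with negative replica numbers [28], and Ichikawa and Hukushima developed a two-temperature replica formalism [16, 17]. For general nonconvex payoffs these calculations are heuristic. Gordon's comparison gives bounds for certain Gaussian min–max problems, and these are sharp under convexity [13, 27]. Convergence cannot be taken for granted when quantifiers alternate. Alekseev and Thom show that it can fail if the quantified variables are matrices [2].

Two difficulties arise. First, the value of the remaining game is in general neither convex nor concave in the disorder, so the usual cascade representations and comparison inequalities are unavailable. It is still Lipschitz in the operator norm, and we base the analysis on that property. Second, errors accumulate when the number of turns grows. We handle this by comparing the game with ones in which a player is slightly delayed or slightly faster.

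Our basic result on the operator norm is Theorem 3.1, the query theorem described in the abstract. It is a matrix analogue of Friedgut's junta theorem [12]. It is also related to the reduction of equivariant low-degree polynomials to message passing by Montanari and Wein [21], but it assumes no symmetry. We apply it to the drift of a Langevin process. The result, Theorem 4.2, approximates every bounded operator-Lipschitz tilt of a Gaussian matrix, in relative entropy, by a mixture of finite-rank Gaussian tilts. The decompositions of Chatterjee and Dembo, Eldan, and Austin [4, 8, 10] are its predecessors. They are effective when the complexity of the gradient is negligible compared with the energy, whereas here the two have the same order.

These mixtures let us replace a player's move by a planted law whose disorder marginal is nearly unchanged, in the spirit of quiet planting [1, 18]. Planting a move together with auxiliary vectors resembles taking a closure in the zero–one law of Shelah and Spencer [24]. Convergence then reduces to that of a Bayesian relative entropy. For this we use the block interpolation of Guerra and Toninelli [14] and an exchange symmetry between identical blocks, as Ho does in [15]. The rotation of a small set of coordinates in Section 6 comes from [22, Section 8.4].

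Section 2 states the theorems. Sections 3–6 develop the Gaussian theory, Section 7 passes to Haar factors, and Section 8 treats unboundedly many turns. The limits are obtained from a variational recursion and successive approximations, and we give no closed form for them. We also do not treat hard constraints imposed at every row or at every time. Appendix A shows why two of the hypotheses are needed.

## 2 The limit theorems

### 2.1 Disorder and payoffs

Let $A^1,A^2,\dots$ be finitely many independent real matrices, of shapes $\lfloor\alpha_lN\rfloor\times\lfloor\beta_lN\rfloor$ with $\alpha_l,\beta_l\in(0,1]$. The law of each is invariant under left and right orthogonal multiplication. We assume that the singular values $s_1,\dots,s_{r_N}$ of $A^l$ satisfy, in probability,

$$\frac1{r_N}\sum_i\delta_{s_i}\Longrightarrow\nu_l,\qquad \max_i\operatorname{dist}(s_i,\operatorname{supp}\nu_l)\longrightarrow0,\tag{2.1}$$

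where $\nu_l$ is deterministic and compactly supported. Matrices with independent $N(0,1/N)$ entries qualify. We pad each $A^l$ with zeros to size $N\times N$. Let $D_\alpha$ project onto the first $\lfloor\alpha N\rfloor$ coordinates.

A *reading* of $x^1,\dots,x^k\in\mathbb R^N$ is obtained by applying a fixed word in the matrices $A^l,(A^l)^{\mathsf T},D_\alpha$ to one of these vectors or to $\mathbf 1=(1,\dots,1)$. The word may be empty. A *payoff* is a function

$$H_N(x^1,\dots,x^k)=\Phi\Big(\frac1N\sum_{i=1}^Nf(z_i^1,\dots,z_i^d),\ \Big(\frac{\langle z^a,z^b\rangle}N\Big)_{a,b\le d}\Big),\tag{2.2}$$

where the $z^a$ are readings, $f$ is bounded and continuous with values in a Euclidean space, and $\Phi$ is continuous. Examples are (1.1) and the spin glass energy $\langle x,Ax\rangle/N$.

When $\|A^l\|$ and $|x^j|/\sqrt N$ are bounded, $H_N$ is bounded and uniformly continuous in these norms, uniformly in $N$. Indeed, only a fraction $O(R^{-2})$ of the entries of a reading exceed $R$, so $f$ and $\Phi$ may be approximated on compact sets by bounded Lipschitz functions.

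A *sphere* will mean the sphere of radius $\sqrt N$ in the range of some $D_\alpha$, $\alpha>0$.

### 2.2 Games that never stop

Two players, Max and Min, each own a configuration space. It is either $\Sigma^N$, for a finite set $\Sigma\subset\mathbb R$, with normalized Hamming distance, or a sphere with angular distance. A *step* changes a player's configuration by distance at most $1/N$. Given $c>0$, Max takes a step at each time $j/(cN)$ and Min at each time $j/N$, $j\ge1$. Ties are broken by a fixed rule. Both players know the disorder and all earlier moves. Write $(x_t,y_t)$ for the position at time $t$.

**Theorem 2.1 (Infinite horizon).** *Assume (2.1) and let $H_N(x,y)$ be a payoff. There is a deterministic nondecreasing function $V$ on $(0,\infty)$ with the following property. Let $c$ be a continuity point of $V$ and let $\varepsilon>0$. There is $T_0$ such that, with probability tending to one, from every initial position Max has a strategy guaranteeing*

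$$\frac1T\int_0^TH_N(x_t,y_t)\,dt\ge V(c)-\varepsilon\qquad\text{for all }T\ge T_0,$$

*and Min has a strategy guaranteeing the upper bound $V(c)+\varepsilon$ for all $T\ge T_0$.*

The horizon may thus grow arbitrarily fast with $N$, or be sent to infinity first. For finite alphabets this gives convergence of the value of a mean-payoff game [9] with exponentially many positions.

### 2.3 One coordinate at a time

For a probability measure $\sigma$ and a real $\theta\ne0$, define the powered average

$$\mathsf E_\sigma^\theta h=\frac1{N\theta}\log\int e^{N\theta h}\,d\sigma .$$

At $\theta=0$ use the mean. At $\theta=+\infty$ and $\theta=-\infty$ use the maximum and the minimum over the support.

Let $H_N(x)$ be a payoff of one vector. Choose $0=a_0<\dots<a_k=1$ containing every $\alpha_l$, every $\beta_l$, and every $\alpha$ for which $D_\alpha$ occurs in the payoff. Give each coordinate in $I_j=(\lfloor a_{j-1}N\rfloor,\lfloor a_jN\rfloor]$ a compactly supported law $\pi_j$ on $\mathbb R$ and an exponent $\theta_j\in[-\infty,\infty]$.

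For a deterministic ordering $\mathcal O_N$ of the coordinates, let $V_N(\mathcal O_N)$ be the result of applying the $N$ corresponding powered averages to $H_N$, with the first coordinate outermost. Let $N\zeta_{N,j}(t)$ count the members of $I_j$ among the first $\lfloor tN\rfloor$ coordinates.

**Theorem 2.2 (Sequential free energies).** *Assume (2.1). If $\zeta_N\to\zeta$ uniformly on $[0,1]$, then $V_N(\mathcal O_N)$ converges in probability to a constant. This constant depends on the orderings only through $\zeta$.*

For instance, the players may alternate at every turn, with or without intervening random moves. Both theorems rest on the case of a fixed number of levels.

**Theorem 2.3 (Fixed depth).** *Assume (2.1) and let $H_N(x^1,\dots,x^k)$ be a payoff. Let each $\sigma_j$ be the uniform measure on a sphere or the $N$-fold product of a compactly supported law. For all $\theta_1,\dots,\theta_k\in[-\infty,\infty]$, the quantity $\mathsf E^{\theta_1}_{\sigma_1}\cdots\mathsf E^{\theta_k}_{\sigma_k}H_N$ converges in probability to a constant.*

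## 3 Stable functions and matrix–vector queries

### 3.1 Gaussian tools

Let $\mathbb M$ be the space of $m$-tuples of real $N\times N$ matrices. Write $\|G\|$ for the largest operator norm of a component, $|G|$ for the Euclidean norm, and $\|G\|_1$ for the sum of the trace norms. Multiplication by a single matrix acts on every component. Let $\gamma$ be the law with independent $N(0,1/N)$ entries, and let $Z\sim\gamma$. All moments of $\|Z\|$ are bounded in $N$, and $\mathbb P(\|Z\|>2+t)\le me^{-Nt^2/2}$.

Let $\mathsf D(\nu\mid\mu)$ be relative entropy divided by $N$. Talagrand's inequality [26] couples $G\sim\nu$ with $Z$ so that

$$\mathbb E|G-Z|^2\le2\,\mathsf D(\nu\mid\gamma).\tag{3.1}$$

For a mixture $\nu=\sum_{i\le n}p_i\nu_i$, convexity and the chain rule give

$$\mathsf D(\nu\mid\mu)\le\sum_ip_i\mathsf D(\nu_i\mid\mu)\le\mathsf D(\nu\mid\mu)+\frac{\log n}N .\tag{3.2}$$

In particular, conditioning the mixing variable on an event of probability at least $1/2$ at most doubles $\mathsf D$, up to $O(1/N)$.

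For any centered jointly Gaussian tuple $X$, put $\Sigma(X)=\sum_l\mathbb E(X^l(X^l)^{\mathsf T}+(X^l)^{\mathsf T}X^l)$. Wick's formula for the trace of the fourth power of the symmetric dilation gives

$$\mathbb E\|X\|^4\le3|\Sigma(X)|^2 .\tag{3.3}$$

A *query* is a vector $a$, and its response is $(Z^la,(Z^l)^{\mathsf T}a)_{l\le m}$. Queries may depend on earlier responses. Let $P$ project onto the orthogonal complement of all queries. Then $Z-PZP$ is known, and the conditional law of $PZP$ is that of $PZ'P$ for a fresh $Z'\sim\gamma$. This is the usual Gaussian conditioning; see [6].

Call $U:\mathbb M\to\mathbb R^{N\times N}$ *$(K,\omega)$-regular* if

$$\|U(G)\|_1\le K,\qquad|U(G)-U(G')|\le\omega(\|G-G'\|).$$

Here $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$.

**Theorem 3.1 (Query theorem).** *For every $m,K,\omega$ and $\varepsilon>0$ there are $r$ and $N_0$ such that the following holds for $N\ge N_0$. If $U$ is $(K,\omega)$-regular, then at most $r$ queries determine a matrix $\widehat U$ with*

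$$\mathbb E|U(Z)-\widehat U|^2\le\varepsilon .$$

*Moreover $\|\widehat U\|_1\le K$, and the row and column spaces of $\widehat U$ lie in the span of the queries.*

Throughout the proof, constants and $o(1)$ terms depend on $U$ only through $K$ and $\omega$.

### 3.2 Sensitive directions

Fix $0<\eta\le1$. Put $U_\eta(G)=\mathbb EU(G+\eta Z)$, and let $\Gamma=\Gamma_G$ be its derivative at $G$. For a linear map $B$ on $\mathbb M$, write $[B]^2=\mathbb E|BZ|^2=\|B\|_{\rm HS}^2/N$.

The first Wiener chaos component of $U(G+\eta Z)$ is $\eta\Gamma Z$. Bessel's inequality therefore gives

$$\eta[\Gamma_G]\le K,\qquad\eta[\Gamma_G-\Gamma_{G'}]\le\omega(\|G-G'\|),\qquad\eta^2[\Gamma\mathsf L]^2\le\mathbb E\,\omega(\|\mathsf LZ\|)^2\tag{3.4}$$

for every orthogonal projection $\mathsf L$ of $\mathbb M$. For the last bound, project $U(G+\eta Z)-U(G+\eta(I-\mathsf L)Z)$ onto the linear functions of $\mathsf LZ$. Taking $\mathsf L$ of rank one shows that $\Gamma$ has Euclidean operator norm $o(\sqrt N)$.

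With $Z'$ a single Gaussian matrix, define

$$S(G)=\Sigma(\Gamma_GZ)+\Sigma(\Gamma_G^{\mathsf T}Z').$$

This function is positive semidefinite, and it is regular by (3.4). Let $\pi=\pi_G$ be its spectral projection onto $(\rho,\infty)$. Then $\pi\preceq S/\rho$ and $\operatorname{rank}\pi\le C/\rho$. On matrices and on tuples define the projection

$$\mathsf CX=X-(I-\pi)X(I-\pi)=\pi X+(I-\pi)X\pi .$$

**Lemma 3.2.** *For fixed $\eta$, we have $[\Gamma-\mathsf C\Gamma\mathsf C]\to0$ as $\rho\downarrow0$, uniformly in $G$ and $N$.*

*Proof.* Let $X=(I-\mathsf C)\Gamma Z$ and $X'=(I-\mathsf C)\Gamma^{\mathsf T}Z'$. Both $\Sigma(X)$ and $\Sigma(X')$ are dominated by $(I-\pi)S(I-\pi)$, whose squared Euclidean norm is at most $\rho\operatorname{tr}S$. By (3.3), $\mathbb E\|X\|+\mathbb E\|X'\|\le C\rho^{1/4}$. Since $X$ lies in the first chaos,

$$[(I-\mathsf C)\Gamma]^2=\eta^{-1}\mathbb E\langle X,U(G+\eta Z)\rangle\le\eta^{-1}K\,\mathbb E\|X\|\le C\rho^{1/4}.\tag{3.5}$$

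It remains to bound $B=\Gamma(I-\mathsf C)$. Let $\mathsf L$ be the spectral projection of $B^{\mathsf T}B$ onto $(s^2,\infty)$. The covariance of $\mathsf LZ$ is dominated by that of $X'/s$, so $\mathbb E\|\mathsf LZ\|\le C\rho^{1/4}/s$. Since $B\mathsf L=\Gamma\mathsf L$, (3.4) gives $[B\mathsf L]\to0$ at fixed $s$.

Let $\mathsf C_1$ be the projection associated with another threshold $\rho_1$. Its rank is at most $CN/\rho_1$, and $B(I-\mathsf L)$ has operator norm at most $s$. Together with (3.5), this gives

$$[B(I-\mathsf L)]\le[(I-\mathsf C_1)\Gamma]+[\mathsf C_1B(I-\mathsf L)]\le C\rho_1^{1/8}+Cs\rho_1^{-1/2}.$$

Choose $\rho_1$, then $s$, then $\rho$. ∎

### 3.3 Induction on the chaos degree

A *slice* is a random tuple $G=G_0+PZP$, where $G_0$ and the orthogonal projection $P$ are fixed. Let $J_j$ denote projection onto the $j$th chaos of $Z$, and put $J_{\le d}=\sum_{j\le d}J_j$.

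**Lemma 3.3.** *Given $m,K,\omega,d,\varepsilon$, there are $K^*,\omega^*$ and $\delta>0$ with the following property for large $N$. To each positive semidefinite $(K,\omega)$-regular $U$ one can associate a positive semidefinite $(K^*,\omega^*)$-regular $U^*$ such that, on every slice,*

$$|\mathbb E\,PU^*P|\le\delta\quad\Longrightarrow\quad\mathbb E|J_{\le d}(PUP)|^2\le\varepsilon .$$

*Proof.* For $d=0$ take $U^*=U$. Assume the result for $d$. Choose $\eta$ so that $U_\eta$ is uniformly close to $U$, and then choose $\rho$ by Lemma 3.2. Write $\mathsf PX=PXP$. The derivative of $PU_\eta P$ with respect to $Z$ is $\mathsf P\Gamma\mathsf P$, so

$$(j+1)\,\mathbb E|J_{j+1}(PU_\eta P)|^2=\mathbb E[J_j(\mathsf P\Gamma\mathsf P)]^2 .$$

To control degrees $1,\dots,d+1$, it thus suffices to make $\mathbb E[J_{\le d}T]^2$ small, where $T=\mathsf P\mathsf C\Gamma\mathsf C\mathsf P$.

Let primes denote evaluation at a copy of $Z$ with correlation $t\in(0,1)$. Then

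$$\langle T,T'\rangle_{\rm HS}=\operatorname{Tr}\big(\Gamma^{\mathsf T}(\mathsf C\mathsf P\mathsf C')\Gamma'(\mathsf C'\mathsf P\mathsf C)\big).$$

Expand $\mathsf C\mathsf P\mathsf C'$ using the two terms in the definition of $\mathsf C$. If $\pi$ and $\pi'$ multiply on the same side, the resulting operator has norm at most $\kappa=\|\pi P\pi'\|$. If they multiply on opposite sides, it is a contraction of rank at most $C\rho^{-2}$. Terms of the second kind contribute $o(N)$ to the trace, because $\Gamma$ and $\Gamma'$ have operator norm $o(\sqrt N)$. Also $\kappa^2\le\operatorname{tr}(P\pi P\pi')\le\rho^{-2}\langle PSP,PS'P\rangle$. Hence

$$N^{-1}\langle T,T'\rangle_{\rm HS}\le C\langle PSP,PS'P\rangle+o(1).$$

Take expectations and apply Mehler's formula:

$$\sum_jt^j\,\mathbb E[J_jT]^2\le C\sum_jt^j\,\mathbb E|J_j(PSP)|^2+o(1).$$

Since $S$ is bounded, at fixed $t$ this implies

$$\mathbb E[J_{\le d}T]^2\le Ct^{-d}\,\mathbb E|J_{\le d}(PSP)|^2+Ct+o(1).$$

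Choose $t$ small, and apply the induction hypothesis to $S$ with a tolerance much smaller than $t^d$. Set $U^*=U+S^*$. By positivity, $|\mathbb EPU^*P|$ dominates both $|\mathbb EPS^*P|$ and the degree-zero term $|\mathbb EPUP|$. ∎

*Proof of Theorem 3.1.* The function $U_1=UU^{\mathsf T}+U^{\mathsf T}U$ is regular and positive semidefinite. Mehler's formula with correlation $1-1/d$ gives, on every slice,

$$\mathbb E|(I-J_{\le d})(PU_1P)|^2\le C\,\mathbb E\,\omega\big(\sqrt{2/d}\,\|Z\|\big)^2 .$$

Given $\varepsilon'>0$, take $d$ large and apply Lemma 3.3. We obtain a regular $U^*\succeq0$ and $\delta>0$ such that $|\mathbb EPU^*P|\le\delta$ implies $\mathbb E|PU_1P|^2\le\varepsilon'$ on every slice.

Make queries in stages. Let $M_j$ be the conditional mean of $U^*(Z)$ after stage $j$. In stage $j+1$, query an orthonormal basis for the eigenspaces of $M_j$ with eigenvalue above $\delta'$. This uses at most $K^*/\delta'$ queries, and afterwards $|PM_jP|^2\le K^*\delta'$. Since $(M_j)$ is a bounded martingale, some $j<n$ satisfies $\mathbb E|M_{j+1}-M_j|^2\le(K^*)^2/n$. Stop after stage $j+1$. Then

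$$\mathbb E|PM_{j+1}P|\le K^*n^{-1/2}+(K^*\delta')^{1/2}.$$

The conditional law of $Z$ is a slice. For large $n$ and small $\delta'$, Markov's inequality therefore gives $\mathbb E|PU_1P|^2\le2\varepsilon'$.

Now $|PU|^2\le K\|PU\|\le K|PU_1P|^{1/2}$, and the same bound holds for $UP$. Thus $U$ is close in mean square to $(I-P)U(I-P)$. In an orthonormal basis of the queries, the latter matrix has boundedly many entries. Each is bounded and has modulus $\omega$ for the Euclidean norm, so its conditional variance is $o(1)$ by Gaussian concentration. Let $\widehat U$ be the conditional mean of $(I-P)U(I-P)$. ∎

## 4 Finite-rank approximation of Gibbs tilts

### 4.1 Planted Gaussian laws

For $v\in\mathbb R^{N\times r}$ and $a,b\in(\mathbb R^{N\times r})^m$, put $w=(v,a,b)$ and

$$h_w(G)=\langle a,Gv\rangle+\langle b,G^{\mathsf T}v\rangle-\tfrac12|Gv|^2-\tfrac12|G^{\mathsf T}v|^2,\qquad dQ_w\propto e^{Nh_w}\,d\gamma .$$

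Let $\mathcal LG=vv^{\mathsf T}G+Gvv^{\mathsf T}$. The law $Q_w$ is Gaussian with covariance $(I+\mathcal L)^{-1}/N$. Up to an error with mean square $O(r^2/N)$, a sample from it is

$$T_wZ=(I+vv^{\mathsf T})^{-1/2}Z(I+vv^{\mathsf T})^{-1/2}+(I+\mathcal L)^{-1}(av^{\mathsf T}+vb^{\mathsf T}).\tag{4.1}$$

Indeed, the first term differs from $(I+\mathcal L)^{-1/2}Z$ only in its compression to the column space of $v$.

For $F:\mathbb M\to\mathbb R$, let $d\mu_F\propto e^{NF}d\gamma$. In this section $|F|\le L$, and $F$ is $L$-Lipschitz for $\|\cdot\|$.

**Lemma 4.1.** *Let $w,w'$ be random, with $|w|,|w'|\le K$ and $|w-w'|\le\delta$. Then*

$$\big|\mathsf D(\mathbb EQ_w\mid\mu_F)-\mathsf D(\mathbb EQ_{w'}\mid\mu_F)\big|\le C\delta+o(1),$$

*where $C$ and the error depend only on $m,r,K,L$.*

*Proof.* Put $\ell_w=N^{-1}\log(dQ_w/d\gamma)$. By (4.1), $\|G\|$ has bounded moments under $Q_w$. Differentiating in $w$ and in $G$ gives

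$$|\ell_w-\ell_{w'}|\le C\delta(1+\|G\|)^2,\qquad|\ell_w(G)-\ell_w(G')|\le C(1+\|G\|+\|G'\|)\|G-G'\| .$$

Both bounds pass to the normalized log densities of the mixtures. Couple the mixtures through (4.1), and use $\|T_wZ-T_{w'}Z\|\le C\delta(1+\|Z\|)$. ∎

**Theorem 4.2.** *For every $m,L$ and $\varepsilon>0$ there are $r$ and $K$ such that, for all large $N$ and every such $F$, some mixture $\nu$ of laws $Q_w$ with $v\in\mathbb R^{N\times r}$ and $|w|\le K$ satisfies $\mathsf D(\nu\mid\mu_F)\le\varepsilon$.*

The proof takes up the rest of this section.

### 4.2 A Langevin process computed by queries

Replace $F$ by its Lasry–Lions regularization [19],

$$G\longmapsto\sup_{G'}\inf_{G''}\Big\{F(G'')+\frac{|G'-G''|^2}{4\lambda}-\frac{|G-G'|^2}{2\lambda}\Big\}.$$

This changes $F$, and hence every $\mathsf D(\,\cdot\mid\mu_F)$, by $O(L^2\lambda)$. Fix $\lambda$ small. The new gradient $u=\nabla F$ is $\lambda^{-1}$-Lipschitz for the Euclidean norm. The regularization commutes with translations and contracts the supremum norm, so $F$ is still $L$-Lipschitz for $\|\cdot\|$.

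The function $F(\cdot+E)-F$ is thus bounded by $L\|E\|$ and has a $2\lambda^{-1}$-Lipschitz gradient. A gradient step bounds that gradient in terms of the oscillation. We obtain

$$\|u\|_1\le L,\qquad|u(G+E)-u(G)|^2\le8L\lambda^{-1}\|E\| .\tag{4.2}$$

Let $B_t$ be Brownian motion in $\mathbb M$ with $B_1\sim\gamma$. The diffusion with drift $u(Y)-Y$ and noise $\sqrt2\,dB$ preserves $\mu=\mu_F$. If an adapted term $b_t$ is added to the drift, the entropy bound from Girsanov's theorem (see [20]) gives

$$\mathsf D(\operatorname{Law}Y_T\mid\mu)\le\mathsf D(\operatorname{Law}Y_0\mid\mu)+\frac14\,\mathbb E\int_0^T|b_t|^2dt .\tag{4.3}$$

Consider an initial state $X_0=M_0+P_0Z_0P_0$ with $\mathbb E\|X_0\|$ bounded. Here $P_0$ is a projection, $Z_0\sim\gamma$ is independent of $(M_0,P_0)$, and $B$ is independent of all initial data. Fix $T$ and $\delta>0$. For $h=T/n$, define

$$\bar X_{k+1}=e^{-h}\bar X_k+(1-e^{-h})u(\bar X_k)+\sqrt{1-e^{-2h}}\,Z_{k+1},\qquad\bar X_0=X_0,$$

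where $Z_{k+1}\sim\gamma$ is the normalized Ornstein–Uhlenbeck noise of the step.

By (4.2), given $(M_0,P_0)$, each component of $u(\bar X_k)$ is a regular function of $(Z_0,\dots,Z_k)$. Its regularity parameters do not depend on $N,M_0,P_0$. Theorem 3.1 therefore computes an approximation $\hat u_k$ to any prescribed accuracy. Put $\hat u_t=\hat u_k$ on $[kh,(k+1)h)$, and solve

$$dX_t=(\hat u_t-X_t)\,dt+\sqrt2\,dB_t .$$

The drift is adapted, and $\mathbb E\|X_t-X_{kh}\|\le C\sqrt h$ during step $k$. Also $X_{kh}-\bar X_k$ is a weighted sum of the query errors. Choosing $h$ and then the accuracy, we deduce from (4.2) that

$$\mathbb E\int_0^T|\hat u_t-u(X_t)|^2dt\le\delta .\tag{4.4}$$

The total number of queries is bounded in $N$. We may submit every query to all the $Z_k$, since each scheme can ignore the additional responses.

### 4.3 Two runs

The first run produces a planted approximation in operator norm. The second improves it to an approximation in entropy.

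*First run.* Take $P_0=0$ and $M_0=G_0\sim\mu$. The final state has the form

$$G_1=e^{-T}G_0+M+\sqrt{1-e^{-2T}}\,PZP .$$

Here $P$ has bounded corank, $PMP=0$, the moments of $\|M\|$ are bounded, and $Z$ is independent of $(G_0,M,P)$. By (4.3) and (4.4), $\mathsf D(\operatorname{Law}G_1\mid\mu)\le\delta$.

The pair $(M,P)$ has $O(N)$ parameters. After truncating $|M|$, round it to a pair $(M',P')$ of the same kind which takes at most $e^{C_1N}$ values and satisfies $\mathbb E(|M-M'|^2+|P-P'|^2)\le\delta^2$. Apply (3.1) conditionally on this pair and use (3.2). We obtain $Z'\sim\gamma$, independent of $(M',P',Z)$, with $\mathbb E|G_0-Z'|^2$ bounded in $N$. Define

$$X_0=e^{-T}Z'+M'+\sqrt{1-e^{-2T}}\,P'ZP',\qquad E=X_0-G_1 .$$

Then $X_0=M_0+P'Z_0P'$, with $P'M_0P'=0$ and $Z_0$ independent of $(M_0,P')$. Since $\mathbb E\|G_0\|$ is bounded by (3.1),

$$\mathbb E\|E\|\le C(e^{-T}+\delta),\qquad\mathbb E|E|^2\le C_2 .$$

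The constant $C$ does not depend on $T$ or $\delta$, although $C_2$ does.

*Second run.* Start from this $X_0$ with a new Brownian motion, and run until time $T'$. Let $\chi$ equal one on $[0,T'-1]$ and decrease linearly to zero at $T'$. The process $Y_t=X_t-\chi(t)e^{-t}E$ starts at $G_1$ and ends at $X_{T'}$. Its added drift is

$$b_t=\hat u_t-u(Y_t)-\chi'(t)e^{-t}E .$$

By (4.2), $|u(X_t)-u(Y_t)|^2\le Ce^{-t}\|E\|$. Thus (4.3) and (4.4) give

$$\mathsf D(\operatorname{Law}X_{T'}\mid\mu)\le C\big(\delta+e^{-T}+C_2e^{-2T'}\big),$$

where $C$ depends only on $m,L,\lambda$. Choose $\delta$ and $T$, and then $T'$, to make this small.

*Identification of the law.* Add a basis of $\ker P'$ to the queries, and pad them so that they span a space of fixed dimension $r$. Leave the last noise $Z_n$ unqueried, which is possible because no drift uses it. Given $(M_0,P')$ and the responses,

$$X_{T'}=M+\sqrt{1-s^2}\,PZP+sZ_n,\qquad s^2=1-e^{-2h},$$

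with a new known $M$ satisfying $PMP=0$.

Let $v$ be $(s^{-2}-1)^{1/2}$ times an orthonormal basis of the queries. This conditional law has the same covariance as $Q_w$, except on the compression to the query space, where its variance is larger. Absorb the excess into $M$. Every mean with $PMP=0$ occurs in (4.1) for some $a,b$ with $|a|+|b|\le C|M|$. Hence $\operatorname{Law}X_{T'}$ is a mixture of laws $Q_w$ with $\mathbb E|w|$ bounded. Conditioning on $|w|\le K$ and using (3.2) proves Theorem 4.2. ∎

## 5 The entropy of a planted law

A *partition* will mean a sequence of partitions of $\{1,\dots,N\}$ into a fixed number of classes with positive limiting proportions. The *label* of site $i$ consists of its class and the $i$th row of $\sqrt N\,w$. A *type* $\tau$ is a finitely supported law on labels with the correct class proportions. A sequence $w_N$ has type $\tau$ if its labels lie in $\operatorname{supp}\tau$ and their empirical law tends to $\tau$. Let $\nu_{\tau,N}$ be the average of $Q_{w_N}$ over all permutations that preserve the classes.

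**Proposition 5.1.** *The limit $\mathcal K(\tau)=\lim_N\mathsf D(\nu_{\tau,N}\mid\gamma)$ exists and depends only on $\tau$.*

Any finite list of labels from $\operatorname{supp}\tau$ defines such an entropy. We first show that repeating a list of length $N$ two or three times raises it by at most $CN^{-1/16}$.

### 5.1 Interpolation between identical blocks

Let $k\in\{2,3\}$ and $n=kN$. Divide the sites into $k$ blocks, each carrying a copy of the list. In this subsection and the next, $w$ denotes the unscaled labels. It is uniform over rearrangements within each class of each block. Let $\gamma_t$ give entry $(i,j)$ variance $s_{ij}/n$, where

$$s_{ij}=t+(1-t)k\,\mathbf 1\{i,j\text{ lie in the same block}\}.$$

Given $w$, draw $G$ from the law proportional to $e^{h_w(G)}\gamma_t(dG)$. Its normalizer does not depend on $w$. Let $p_i$ be the $i$th row of $(v,a-Gv,b-G^{\mathsf T}v)$. The derivative of $h_w$ in the entry $G^l_{ij}$ is $p_i^{\mathsf T}J^lp_j$ for a fixed matrix $J^l$. We suppress $l$ and sums over it.

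Let $e$ range over the coordinate vectors and their pairwise sums. With independent Brownian motions $W_{i,e}$, observe also

$$Y_{i,e}(\lambda)=\lambda\,e\cdot p_i+W_{i,e}(\lambda),\qquad0\le\lambda\le1 .$$

The posterior $\langle\cdot\rangle$ of $w$ given $(G,Y)$ has Hamiltonian and partition function

$$\mathcal H_w=h_w+\sum_{i,e}\Big(Y_{i,e}\,e\cdot p_i-\frac\lambda2(e\cdot p_i)^2\Big),\qquad\mathcal Z=\mathbb E_we^{\mathcal H_w}.$$

Let $\phi(t,\lambda)$ be the unnormalized relative entropy of $(G,Y)$ with respect to the product of $\gamma_t$ and pure noise. Then $\phi(0,0)/n$ is the entropy of the original list. By convexity, $\phi(1,0)/n$ is at least the entropy of the repeated list.

Given $w$, the matrix $G$ is Gaussian with covariance at most $(k/n)I$ and mean of bounded Euclidean norm. Hence $p$ is Gaussian with bounded covariance operator, and $|\mathbb Ep|^2\le Cn$. The chain rule gives

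$$0\le\phi(t,\lambda)-\phi(t,0)\le C\lambda n .\tag{5.1}$$

Adjoin the residuals $Y_{i,e}-\lambda e\cdot p_i$ to $p_i$, and call the result $\tilde p_i$. Then $\partial_{ij}\mathcal H_w$ is a fixed bilinear form in $\tilde p_i,\tilde p_j$. The law of $\log\mathcal Z$ given $w$ does not depend on $w$. The Gaussian Poincaré inequality, Jensen's inequality, and Bayes' rule therefore give

$$\operatorname{Var}\log\mathcal Z\le\frac Cn\,\mathbb E|\tilde p|^4+C\,\mathbb E|p|^2\le Cn .\tag{5.2}$$

This remains true if the observation time depends on the block and on $e$.

Gaussian integration by parts yields

$$\partial_t\phi=\frac1{2n}\sum_{i,j}\dot s_{ij}\,\mathbb E\langle\partial_{ij}\mathcal H\rangle^2+\operatorname{Cov}(\log\mathcal Z,X),\qquad X=\frac1{2n}\sum_{i,j}\dot s_{ij}\big(\partial_{ij}^2\mathcal H_w+(\partial_{ij}\mathcal H_w)^2\big),\tag{5.3}$$

where $X$ is evaluated at the true labels.

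For any vectors $z_i$, let $q_g(z)$ be the average of $z_iz_i^{\mathsf T}$ over block $g$. Since $\dot s_{ij}=1-k\mathbf 1\{\text{same block}\}$, expansion around the mean of the $q_g$ gives

$$\Big|\frac1n\sum_{i,j}\dot s_{ij}(z_i^{\mathsf T}Jz_j)^2\Big|\le CN\sum_{g,g'}|q_g(z)-q_{g'}(z)|^2 .\tag{5.4}$$

Given $w$, some permutation exchanges any two blocks and fixes $w$. The matrices $q_g(\tilde p)$ thus have equal conditional means. Their fluctuations are $O(N^{-1/2})$ in $L^4$. The second derivatives contribute only a constant to $X$, so (5.4) gives $\operatorname{Var}X\le C$. By (5.2), the covariance in (5.3) is $O(\sqrt n)$.

### 5.2 Equality of the block overlaps

Put $\bar p_i=\langle p_i\rangle$ and $\varrho(\lambda)=n^{-1}\mathbb E|\bar p|^2$. This function is bounded and nondecreasing. The filtering equation for $\bar p$ gives

$$n\varrho'(\lambda)=\sum_{i,j,e}\mathbb E|\operatorname{Cov}(p_i,e\cdot p_j)|^2,$$

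with posterior covariances. Consider the first term of (5.3). By Cauchy–Schwarz, dropping the residuals costs $C\sqrt\lambda\,n$. Replacing $\langle p_i^{\mathsf T}Jp_j\rangle$ by $\bar p_i^{\mathsf T}J\bar p_j$ then costs $C\sqrt{n\varrho'}$. Writing $q_g=q_g(\bar p)$, we obtain

$$\frac{|\partial_t\phi|}n\le C\Big(\sqrt\lambda+\sqrt{\frac{1+\varrho'}n}+\sum_{g,g'}\mathbb E|q_g-q_{g'}|^2\Big).\tag{5.5}$$

Fix $e$. Continue the observations $Y_{i,e}$ in block $g$ for an additional time $\delta$, and call the resulting partition function $\mathcal Z_g$. By Itô's formula, $\log\mathcal Z_g-\log\mathcal Z$ is a martingale increment of variance $O(N\delta)$ plus

$$\frac12\int_0^\delta\sum_{i\in g}(e\cdot\bar p_i(s))^2\,ds .$$

These observations are among those available at time $\lambda+\delta$. Hence $\mathbb E|\bar p(s)-\bar p|^2\le n(\varrho(\lambda+\delta)-\varrho(\lambda))$.

By symmetry, $\log\mathcal Z_g$ and $\log\mathcal Z_{g'}$ have the same mean, and both obey (5.2). Subtract their expansions and divide by $N\delta/2$. The vectors $e$ determine a symmetric matrix, so

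$$\mathbb E|q_g-q_{g'}|\le\frac C{\delta\sqrt N}+C\sqrt{\varrho(\lambda+\delta)-\varrho(\lambda)} .$$

Take $\delta=N^{-3/8}$ and average over $\lambda\in[N^{-1/8},2N^{-1/8}]$. The right side has average $O(N^{-1/8})$. The third moments of $q_g$ are bounded, so $\mathbb E|q_g-q_{g'}|^2$ has average $O(N^{-1/16})$. Integrating (5.5) and using (5.1) gives

$$|\phi(1,0)-\phi(0,0)|\le CnN^{-1/16}.$$

The errors are summable under iteration. Repeating a list $2^a3^b$ times therefore raises its entropy by at most $CN^{-1/16}$.

### 5.3 Arbitrary sizes

We next show that deleting a small fraction $\delta$ of a list with frequencies near $\tau$ raises its entropy by at most $C\sqrt\delta+o(1)$. Let $\nu$ be the original mixture. Let $\nu'$ be the mixture conditioned on the required labels at the deleted sites. Then $\nu'\le e^{C\delta n}\nu$. By permutation invariance, $\log(d\nu/d\gamma)$ has the same mean under both laws. Thus $\mathsf D(\nu'\mid\gamma)\le\mathsf D(\nu\mid\gamma)+C\delta$.

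Set $w$ to zero at the deleted sites, at a cost $C\sqrt\delta+o(1)$ by Lemma 4.1. Passing to the retained submatrix decreases the unnormalized entropy. Rescaling its entries to the new dimension changes the labels by $O(\delta)$, and another use of Lemma 4.1 proves the assertion.

*Proof of Proposition 5.1.* Take two sequences of type $\tau$, with entropies $\mathsf D_N$ and $\mathsf D_N'$. Fix $\delta>0$ and a sufficiently large $N$. Ratios of consecutive numbers of the form $2^a3^b$ tend to one. For every large $N'$, one of them therefore satisfies $1+\delta\le2^a3^bN/N'\le1+2\delta$. The corresponding repetition of the first list contains the second list of length $N'$. Hence

$$\limsup_{N'}\mathsf D'_{N'}\le\mathsf D_N+CN^{-1/16}+C\sqrt\delta .$$

Take the lower limit in $N$, let $\delta\downarrow0$, and interchange the sequences. ∎

## 6 The variational recursion

Fix a partition. A *step kernel* is a matrix $K$ such that $NK_{ij}$ depends only on the classes of $i$ and $j$ and converges as $N\to\infty$. A *deformation* is a map

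$$(TZ)^l=(I+K_1^l)Z^l(I+K_2^l)+K_3^l,$$

whose kernels belong to a refinement of the partition. Composing a deformation with one belonging to a further refinement gives a deformation. If $w$ has a type, then $T_w$ is a deformation.

Call a sequence of functions $\Psi:\mathbb M\to\mathbb R$ *tame* if it has the following properties.

1. It is bounded by some $L$ and is $L$-Lipschitz for $\|\cdot\|$, uniformly in $N$.
2. It is invariant under conjugation by permutations that preserve the classes.
3. There is a function $\omega$ with $\omega(0+)=0$ such that $|\Psi(RGR^{\mathsf T})-\Psi(G)|\le\omega(\eta)(1+\|G\|)$ whenever the orthogonal matrix $R$ commutes with the class projections and fixes all but $\eta N$ coordinate vectors.
4. For every deformation $T$, the expectation $\mathbb E\Psi(TZ)$ converges.

For a tame function put $\ell(\Psi,\tau)=\lim\int\Psi\,d\nu_{\tau,N}$. This exists by (4.1). Interleaving two sequences of labels shows that it depends only on $\tau$. Let $\tau^-$ be obtained by deleting $a^m,b^m$ from the labels. The marginal of $\nu_{\tau,N}$ on the first $m-1$ matrices is $\nu_{\tau^-,N}$.

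**Proposition 6.1.** *Let $\Psi$ be tame and $\theta\in\mathbb R$. Let $\Psi'$ be its powered average, with exponent $\theta$, over the last Gaussian matrix. Then $\Psi'$ is tame. If $\theta\ne0$, then*

$$\theta\lim_N\mathbb E\Psi'(Z)=\lim_{\varepsilon\downarrow0}\ \sup_{\tau:\ \mathcal K(\tau^-)\le\varepsilon}\big\{\theta\,\ell(\Psi,\tau)-\mathcal K(\tau)\big\}.\tag{6.1}$$

We first reduce the mixture of Theorem 4.2 to a single type.

**Lemma 6.2.** *Let $F$ satisfy properties 1–3 and let $\varepsilon>0$. Every subsequence has a further subsequence on which $\mathsf D(\nu_{\tau,N}\mid\mu_F)\le\varepsilon$ for some type $\tau$.*

*Proof.* Start with a mixture from Theorem 4.2 having a much smaller error. We modify it in boundedly many steps, each of which keeps the error small.

In each class select the $\lfloor\eta N\rfloor$ sites with the largest rows of $w$. By (3.2), conditioning on the selected set costs $O(\eta\log(1/\eta))$. Given this set, conjugate $G$ by an independent Haar rotation $R$ of the selected coordinates in each class. This preserves entropy relative to $\gamma$. By property 3 and (3.1), it changes the mean of $F$ by at most $C\omega(\eta)$ on average. It replaces $Q_w$ by $Q_{Rw}$.

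The unselected rows of $\sqrt N\,w$ have norm $O(K/\sqrt\eta)$. The fourth moment of a uniform unit vector controls the selected rows. Together these give

$$\mathbb E\,\frac1N\sum_i|\sqrt N(Rw)_i|^4\le CK^4/\eta .$$

Condition on this empirical moment being at most twice the bound. The labels can now be rounded to a fixed finite set with arbitrarily small Euclidean error in $w$. Lemma 4.1 controls the cost.

There are polynomially many possible label counts. By (3.2), some choice of counts has error at most $o(1)$ above the current one. Averaging over class-preserving permutations does not increase it, by property 2. Finally, pass to a subsequence on which the frequencies converge, and use Lemma 4.1 to remove labels whose frequency tends to zero. ∎

*Proof of Proposition 6.1.* The case $\theta=0$ is immediate, so let $\theta\ne0$. Properties 1 and 2 pass to $\Psi'$. For property 3, rotate the integrated matrix too and interpolate linearly between the two integrands. The interpolating tilted laws have bounded entropy. By (3.1), the integrated matrix has bounded expected norm under each of them.

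Set $F=\theta(\Psi-\Psi')$. Then $e^{NF}d\gamma$ is a probability measure whose first $m-1$ matrices are standard Gaussian. For any law $\nu$, with marginal $\nu^-$ on those matrices,

$$\mathsf D(\nu\mid\mu_F)=\mathsf D(\nu\mid\gamma)-\theta\!\int\!\Psi\,d\nu+\theta\!\int\!\Psi'd\nu^-,\qquad\Big|\int\!\Psi'd\nu^--\mathbb E\Psi'\Big|\le L\sqrt{2\mathsf D(\nu^-\mid\gamma)} .$$

Take $\nu=\nu_{\tau,N}$. Nonnegativity of entropy and Proposition 5.1 give

$$\liminf_N\theta\,\mathbb E\Psi'\ge\theta\ell(\Psi,\tau)-\mathcal K(\tau)-|\theta|L\sqrt{2\mathcal K(\tau^-)} .$$

Conversely, apply Lemma 6.2 along a subsequence attaining $\limsup\theta\mathbb E\Psi'$. Taking marginals shows that the resulting type has $\mathcal K(\tau^-)\le\varepsilon$. It also satisfies

$$\limsup_N\theta\,\mathbb E\Psi'\le\theta\ell(\Psi,\tau)-\mathcal K(\tau)+\varepsilon+|\theta|L\sqrt{2\varepsilon}.$$

These two bounds prove convergence and (6.1).

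It remains to check property 4 for a general deformation $T$ of the first $m-1$ matrices. The function $\Psi\circ(T,\mathrm{id})$ is tame for the refined partition. Its property 3 follows from $\|RKR^{\mathsf T}-K\|\le C\sqrt\eta$ for step kernels, and its property 4 follows by composition. Apply the convergence just proved to this function. ∎

## 7 Haar factors and proof of Theorem 2.3

### 7.1 Polynomial payoffs are tame

For a single matrix put $\check G=G\psi(G^{\mathsf T}G)$, where $\psi$ is smooth, compactly supported, and equal to one on a long interval starting at zero. This map is bounded and Lipschitz in operator norm, since it is given by a smooth compactly supported function of the symmetric dilation.

Consider (2.2) with $f$ and $\Phi$ bounded and Lipschitz, and a partition for which every $D_\alpha$ in use is a sum of class projections. Replace the disorder matrices by polynomials in matrices $\check G^l$, their transposes, and the class projections. For each move use a separate matrix $G$ and put $x=\chi(\check G\mathbf 1)$. Here $\chi$ is either a bounded Lipschitz function applied to each coordinate, or

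$$\chi(g)=\frac{\sqrt N\,D_\alpha g}{\max(|D_\alpha g|,\delta\sqrt N)} .$$

**Lemma 7.1.** *The resulting function is tame.*

*Proof.* Properties 1 and 2 are clear. For $R$ as in property 3, both $R\mathbf 1-\mathbf 1$ and $\chi(Rg)-R\chi(g)$ have norm $O(\sqrt{\eta N})$. Conjugation therefore replaces each reading $z$ by $Rz$, up to an error of that size. Inner products are preserved by $R$, and $R$ changes only $\eta N$ coordinates. This proves property 3.

For property 4, first let $q_1,\dots,q_d$ be polynomials in $Z,Z^{\mathsf T}$ and the class projections of any partition. We claim that the joint empirical law of the vectors $q_a\mathbf 1$ in each class converges in probability, together with its second moments.

The law of any such polynomial $q$ is invariant under conjugation by rotations of the classes. Concentration on spheres gives $\langle\mathbf 1,q\mathbf 1\rangle/N=\operatorname{tr}q/N+o_{\mathbb P}(1)$, and the normalized trace converges by asymptotic freeness [3, Chapter 5]. The means and Gram matrices in each class thus converge. Given these data, the vectors are uniformly rotated in the orthogonal complement of the constant vector of that class. Their empirical law therefore has a Gaussian limit. The claim extends to polynomials containing step kernels, because these are sums of products of class indicators.

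Now apply a deformation. Its output has bounded norm with probability tending to one, so each $\check G$ can be approximated by a polynomial. By the claim, the moves have a limiting joint empirical law in each refined class. They are independent of the disorder matrices. Approximate them by vectors that are constant on a further refinement, condition on that refinement, and apply the claim once more. ∎

### 7.2 Approximation of the disorder

By passing to subsequences, we may condition on singular values for which (2.1) holds deterministically. Write $A^l=O_1\Delta O_2$, where $\Delta$ is diagonal and $O_1,O_2$ are independent Haar matrices on the appropriate coordinate subspaces.

As in [22, Section 9], (2.1) lets us approximate $\Delta$ in operator norm by a matrix with finitely many values, each of positive limiting frequency. By invariance, these values may be spread proportionally over the existing classes. Then $\Delta$ is a linear combination of class projections for a refinement.

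Next consider a Haar matrix $O_+$ in $SO(n)$, where $n=\lfloor\alpha N\rfloor$. On the range of $D_\alpha$ put

$$S=\sqrt{N/(2n)}\,D_\alpha(G-G^{\mathsf T})D_\alpha,\qquad O'=\exp(-i\varphi(iS)),\qquad\varphi=2\pi F_{\rm sc}-\pi,$$

where $F_{\rm sc}$ is the semicircle distribution function. Since $\varphi$ is odd, $O'$ is real and belongs to $SO(n)$. The laws of $O'$ and $O_+$ are invariant under orthogonal conjugation. Both matrices have asymptotically uniform eigenangles, the former by the semicircle law. Give them the same invariant planes and match their ordered angles. Then $\|O'-O_+\|\to0$ in probability. Since $\varphi$ is continuous and $\|S\|$ is bounded with high probability, real polynomials in $S$ approximate $O'$ in operator norm.

To treat $O(n)$, condition also on the determinant. Write the Haar factor as $(I-2D)O_+$, where $D$ projects onto a new class of fixed positive limiting proportion. Adjust the size of this class by one to obtain the required determinant.

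Thus each $A^l$ is approximated, with probability tending to one, by a polynomial as in Section 7.1. The polynomial and the limiting class proportions depend only on the laws $\nu_l$, the shapes, and the desired accuracy.

### 7.3 The moves

*Proof of Theorem 2.3.* We may take $f$ and $\Phi$ bounded and Lipschitz. Every point in the support of $\sigma_j$ has an $\varepsilon\sqrt N$-neighborhood of mass at least $e^{-C(\varepsilon)N}$. Infinite exponents can therefore be replaced by large finite ones, with uniformly small error.

For a fresh Gaussian matrix $G$, the vector $G\mathbf 1$ is standard Gaussian. Write a sample from $\sigma_j$ as $\chi_0(G\mathbf 1)$, using coordinatewise quantiles or radial normalization. For any $B,\varepsilon>0$, we can choose $\chi$ and $\psi$ so that

$$\mathbb P\big(|\chi_0(G\mathbf 1)-\chi(\check G\mathbf 1)|>\varepsilon\sqrt N\big)\le e^{-BN}$$

for large $N$. This follows from the tail of $\|G\|$, together with a binomial bound for product laws or a Gaussian small-ball bound for spheres. If $B$ exceeds $2\max_j|\theta_j|$ times the bound on the payoff, the exceptional events change each powered average by $o(1)$.

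The value is therefore approximated by nested powered averages of the tame function of Lemma 7.1. Proposition 6.1 shows that the result is tame. Its expectation converges, and Gaussian concentration gives convergence in probability.

This limit is the same for all partitions with the same limiting proportions, because two such partitions can be interleaved. In particular, it does not depend on the conditioned singular values or determinants. As the approximation errors tend to zero, these deterministic limits are Cauchy, and their limit is the asserted constant. ∎

## 8 Time shifts and proof of the main theorems

We work on the event that all disorder matrices have norm at most a fixed large constant. Its probability tends to one.

### 8.1 Sequential free energies

*Proof of Theorem 2.2.* Relabel the intervals so that $\theta_1\le\dots\le\theta_k$. If $\theta\le\theta'$, averages over independent variables satisfy

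$$\mathsf E^{\theta'}\mathsf E^{\theta}h\le\mathsf E^{\theta}\mathsf E^{\theta'}h .\tag{8.1}$$

For finite $\theta'>0$ this is the concavity of the power mean of order $\theta/\theta'\le1$. The other cases follow by changing signs and taking limits. Averages with equal exponents commute.

Divide the ordering into consecutive slots of $\lceil\delta N\rceil$ positions. Form $\mathcal O^+$ by moving each coordinate of $I_j$ from its slot $b$ to slot $b+j$. Form $\mathcal O^-$ by moving it to slot $b-j$. Within each new slot, order the coordinates by $j$.

Suppose that $j<l$ and that a member of $I_j$ precedes a member of $I_l$ in $\mathcal O_N$. It then also does so in $\mathcal O^+$. We can consequently pass from $\mathcal O_N$ to $\mathcal O^+$ by adjacent transpositions, none of which decreases the value, by (8.1). The reverse statement holds for $\mathcal O^-$. Thus

$$V_N(\mathcal O^-)\le V_N(\mathcal O_N)\le V_N(\mathcal O^+).$$

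Each outer ordering consists of boundedly many blocks, whose proportions have limits determined by $\zeta$. Permutations within the intervals $I_j$ preserve the law of the disorder. We may therefore take the blocks to be intervals, after fixing $o(N)$ coordinates. Represent each block by a separate vector and a difference of two projections $D_\alpha$. Theorem 2.3 then gives deterministic limits $V^\pm_\delta$.

Each $\zeta_j$ is Lipschitz. Extend its derivative by zero outside $[0,1]$. Summed over slots and intervals, the difference between the block sizes of $\mathcal O^+$ and $\mathcal O^-$ is at most

$$N\sum_j\big\|\zeta_j'(\cdot-j\delta)-\zeta_j'(\cdot+j\delta)\big\|_{L^1}+o(N).$$

The sum tends to zero with $\delta$, by continuity of translation in $L^1$. After a permutation within the intervals, the two orderings therefore agree outside a vanishing fraction of the coordinates. Fixing those coordinates changes the payoff by a uniformly small amount and makes the two nested averages equal. Hence $V_\delta^+-V_\delta^-\to0$, which proves the theorem. ∎

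### 8.2 Games with finitely many stages

In the setting of Theorem 2.1, consider a game with $n$ stages. In each stage Min moves a distance at most $\delta$, and then Max moves a distance at most $c\delta$. The payoff is the average of $H_N$ at the ends of the stages. This is the standard discretization of a differential game [11]. Let $B_N(\delta,c,n)$ be the maximum of its value over all initial positions.

**Lemma 8.1.** *$B_N(\delta,c,n)$ converges in probability to a constant $b(\delta,c,n)$.*

*Proof.* In either kind of configuration space, a point at distance $s>r$ from $x$ lies within $s-r+1/N$ of the ball of radius $r$ about $x$. By backward induction, the value at every stage has a modulus of continuity of the form $\omega(\cdot+C/N)$, with $\omega$ independent of $N$.

Replace a distance constraint $d\le r$ by a penalty $\Lambda(d-r)_+$, charged to the player who moves. This changes the corresponding optimization by at most $\sup_{s\ge0}\{\omega(s+C/N)-\Lambda s\}$. The total error tends to zero as $N\to\infty$ and then $\Lambda\to\infty$. Hamming distance is a coordinate average, and angular distance is a continuous function of an inner product. The penalized game is therefore covered by Theorem 2.3. ∎

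Define

$$V(c)=\limsup_{\delta\downarrow0}\ \limsup_{n\to\infty}b(\delta,c,n).$$

This function is bounded. It is nondecreasing because a larger $c$ gives Max more moves.

### 8.3 Catching up with an imagined play

*Proof of Theorem 2.1.* Fix $c_-<c<c_+$. Let $\omega(\delta)$ denote errors that tend to zero with $\delta$, uniformly in large $N$.

*Min's strategy.* Divide time into intervals of length $\delta+2/N$. During each interval Min can complete any move of length at most $\delta$. For large $N$, Max travels at most $c_+\delta$ in the same time. Min can thus follow an optimal strategy for the $n$-stage game with speed $c_+$, treating Max's actual displacement as the reply. The average payoff over these $n$ intervals is at most

$$B_N(\delta,c_+,n)+\omega(\delta).\tag{8.2}$$

This holds from every position, so Min can repeat the procedure indefinitely.

*Max's strategy.* Let $(x^*,y^*)$ attain $B_N(\delta,c_-,n)$. Both spaces have diameter at most $\pi$. Max first walks to $x^*$, which takes bounded time. Reset the clock, and put

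$$\delta'=\lfloor\delta N\rfloor/N,\qquad k_0=\lceil\pi/\delta'\rceil .$$

Max now imagines a play of the $n$-stage game from $(x^*,y^*)$. In its first $k_0$ stages, Min walks from $y^*$ to the actual position $y_0$. At stage $k_0+j$, Min is at $y_{j\delta'}$. These moves are legal. Let $\xi_k$ be Max's optimal reply at stage $k$. It is known by time $(k-k_0)_+\delta'$.

Max visits $\xi_1,\xi_2,\dots$ as early as this information permits. Fix $\rho\in(c_-/c,1)$. For large $N$, each leg takes time at most $\rho\delta'$. By induction, Max reaches $\xi_k$ no later than

$$\max\{k\rho,\ k-k_0+\rho\}\,\delta' .$$

For $k>1+k_0/(1-\rho)$, the actual position throughout $[(k-k_0)\delta',(k-k_0+1)\delta']$ is therefore within $O(\delta)$ of the imagined position at stage $k$. The initial walk and the earlier stages account for a time bounded independently of $\delta$, $n$, and $N$. Over the whole procedure, the average payoff is at least

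$$B_N(\delta,c_-,n)-\omega(\delta)-\frac C{n\delta}.\tag{8.3}$$

This also holds from every position and can be repeated.

Let $c$ be a continuity point of $V$, and choose $c_\pm$ so that $V(c_+)-V(c_-)<\varepsilon/4$. For each player, choose a small $\delta$ and then a large $n$ according to the definition of $V(c_\pm)$. By Lemma 8.1, with probability tending to one, (8.2) is at most $V(c)+\varepsilon/2$ and (8.3) is at least $V(c)-\varepsilon/2$. Each repetition lasts a time bounded in $N$. An unfinished repetition therefore changes the average over $[0,T]$ by $O(1/T)$, and a sufficiently large $T_0$ completes the proof. ∎

## A Examples concerning the hypotheses

**Exceptional speeds occur.** Let both players move on the same sphere, with $H_N(x,y)=\langle x,y\rangle/N$ and $c=1$. If $x_0=y_0$, Max can copy every step of Min and keep the payoff at $1-o(1)$. If $x_0=-y_0$, Min can remain antipodal to Max and keep it at $-1+o(1)$. At this speed no limit can be independent of the initial position.

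**Players cannot share sites in Theorem 2.2.** Suppose that Max sets $x_i=\pm1$ and Min sets $y_i=\pm1$, with payoff $\langle x,y\rangle/N$. The order $x_1,y_1,x_2,y_2,\dots$ has value $-1$, while $y_1,x_1,y_2,x_2,\dots$ has value $1$. Their limiting profiles coincide. The time shift in Section 8.1 requires each player's coordinates to be exchangeable separately. Theorems 2.1 and 2.3 do allow this payoff.

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[2] V. Alekseev and A. Thom. The metric theory of tracial matrix algebras does not converge. arXiv:2611.22822.

[3] G. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[4] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47, 2019.

[5] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* 10, 2021. (The Gaussian side observations of Section 5 follow this approach.)

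[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[7] J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

[8] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* 299, 2016.

[9] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Internat. J. Game Theory* 8, 1979.

[10] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.

[11] W. H. Fleming. The convergence problem for differential games. *J. Math. Anal. Appl.* 3, 1961.

[12] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

[13] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

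[14] F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* 230, 2002.

[15] F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.

[16] Y. Ichikawa. Thermal min-max games: unifying bounded rationality and typical-case equilibrium. arXiv:2602.14858.

[17] Y. Ichikawa and K. Hukushima. Statistical mechanics of min-max problems. arXiv:2409.06053.

[18] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.* 102, 2009.

[19] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[20] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 2013.

[21] A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

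[22] OpenAI. The spherical perceptron with bi-orthogonally invariant disorder. Preprint, September 2026.

[23] OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, September 2026.

[24] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.* 1, 1988.

[25] T. Shinzato and Y. Kabashima. Perceptron capacity revisited: classification ability for correlated patterns. *J. Phys. A* 41, 2008.

[26] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[27] C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[28] P. Varga. Minimax games, spin glasses and the polynomial-time hierarchy of complexity classes. arXiv:cond-mat/9604030.
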